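# Ergodic-Risk Limit Theorems by Periodic Resetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the existence theorem of Talebi and Li for the ergodic-risk criteria of a stabilized linear system whose noise has a finite fourth moment. Resetting the centered state to zero every $L$ steps cuts the trajectory into independent, identically distributed blocks. By stability, it changes the normalized risk quantities by only $O(L^{-1/2})$. The central limit theorem and both strong laws therefore follow from their i.i.d. versions, with no limit theory for Markov chains, martingales, or stationary sequences. Neither a noise density nor controllability is needed. The asymptotic variance and the asymptotic conditional variance turn out to be equal. The two variance formulas in the original statement omit terms; we give counterexamples and prove the corrected formulas.

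**Key words.** Ergodic-risk criterion; linear stochastic systems; heavy-tailed noise; central limit theorem

**AMS subject classifications.** 93E20, 60F05, 60F15

## 1. Introduction

A controller with good average performance can still produce large fluctuations. The exponential criterion of Whittle [13] penalizes them, but it is unavailable for heavy-tailed noise. Tsiamis et al. [12] instead constrain the one-step predictive variance of the state cost, which needs only four moments. Zhao, You, and Başar [14] study that constraint over an infinite horizon.

Talebi and Li [10] introduced the *ergodic-risk criteria*, which describe the accumulated one-step prediction errors of a function of both state and input. Their main theorem [10, Theorem 3.3] asserts that these criteria exist for quadratic functions and stabilizing affine policies; see also [11, Theorem 4]. Its proof establishes irreducibility and a quartic drift inequality, deduces $V$-uniform ergodicity, and applies the Markov chain limit theorems of Meyn and Tweedie [8] to the running covariance of the state. In related work, Sayedana, Caines, and Mahajan [9] use a martingale central limit theorem to show that the cumulative cost of the optimal regulator is asymptotically normal when the noise has an even density.

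In this paper, we handle the dependence with a single pathwise inequality: a stable linear system has finite $\ell^2$ gain. The contributions and their locations are as follows.

1. *An elementary existence proof* (Section 3). For the criteria recalled in Section 2, we prove every convergence assertion of [10, Theorem 3.3] under weaker hypotheses. One construction gives the distributional limit and both almost sure limits.
2. *One variance* (Section 3). The asymptotic conditional variance, used in [10] as an estimate of the asymptotic variance, is exactly equal to it.
3. *Corrected formulas* (Section 4). The two variance formulas printed in [10, Theorem 3.3] are false in general. Two Gaussian examples show that our changes to them are necessary.

Finally, several ingredients are borrowed. Reduction to independent blocks goes back to Bernstein [1] and to Hoeffding and Robbins [7], and resetting is an artificial form of the regeneration used in [8, Chapter 17]. Truncating the memory of a linear process and then removing the truncation is standard in time series analysis [3, Chapters 6–7]. The one-step variance computation follows [12, Proposition 1] and [10], and the telescoping identity (3.12) is a decomposition of Gordin's type [6]. One could also couple the state to a stationary solution and quote Birkhoff's theorem and the central limit theorem for stationary martingale differences [2]. That would leave the treatment of dependence inside the quoted theorems, whereas here it is carried out in full.

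## 2. Problem Setup

We study the closed loop
$$
X_{t+1}=AX_t+BU_t+HW_{t+1},\qquad U_t=KX_t+\ell,\qquad t\ge0,
$$
with $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$, and $W_t\in\mathbb R^d$.

**Notation:** Put $A_K=A+BK$ and $V_t=HW_t$. The states and inputs up to time $t$ generate the $\sigma$-algebra $\mathcal F_t=\sigma(X_0,V_1,\dots,V_t)$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. The law $\mathcal N(0,0)$ is the point mass at zero.

### 2.1. The Ergodic-risk Criteria

Fix $Q^c,R^c\succeq0$ and the risk functional $g(x,u)=x^\top Q^cx+u^\top R^cu$. For $t\ge1$, define
$$
C_t=g(X_t,U_t)-\mathbb E[g(X_t,U_t)\mid\mathcal F_{t-1}],\qquad
S_t=\sum_{s=1}^tC_s,\qquad
N_t=\sum_{s=1}^t\mathbb E[C_s^2\mid\mathcal F_{s-1}].
$$
The criteria of [10] are three limits:

- the *ergodic-risk criterion* $C_\infty$, the limit in distribution of $S_t/\sqrt t$;
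- the *asymptotic variance* $\gamma_C^2$, the limit of $\mathbb ES_t^2/t$;
- the *asymptotic conditional variance* $\gamma_N^2$, the almost sure limit of $N_t/t$.

### 2.2. Classical Tools

We quote three limit theorems, all found in [5]. Let $\eta_1,\eta_2,\dots$ be i.i.d. real random variables.

- *Strong law of large numbers (LLN).* If $\mathbb E|\eta_1|<\infty$, then $k^{-1}\sum_{j\le k}\eta_j\to\mathbb E\eta_1$ almost surely. In particular, $\eta_k/k\to0$ almost surely.
- *Central limit theorem (CLT).* If $\mathbb E\eta_1=0$ and $\mathbb E\eta_1^2<\infty$, then $k^{-1/2}\sum_{j\le k}\eta_j\xrightarrow{d}\mathcal N(0,\mathbb E\eta_1^2)$.
- *Continuity theorem.* Probability laws converge weakly to a given law if and only if their characteristic functions converge pointwise to its characteristic function.

## 3. Existence of the Criteria

We first state the result, under the following hypothesis.

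**Assumption 3.1.** The matrix $A_K$ has spectral radius less than one. The $W_t$ are i.i.d. with mean zero, covariance $\Sigma_W$, and finite fourth moment. The initial state is square integrable and independent of $\{W_t\}_{t\ge1}$.

Fix $\rho\in(0,1)$ with $\|A_K^t\|=O(\rho^t)$. Set $\Sigma_V=H\Sigma_WH^\top$ and
$$
\Sigma_K=\sum_{j\ge0}A_K^j\Sigma_V(A_K^j)^\top,\qquad\text{so that}\qquad \Sigma_K=A_K\Sigma_KA_K^\top+\Sigma_V .
$$
The policy and the risk functional enter through
$$
\bar x_K=(I-A_K)^{-1}B\ell,\qquad P=Q^c+K^\top R^cK,\qquad b=P\bar x_K+K^\top R^c\ell .
$$
(The matrix $P$ is called $Q_K^c$ in [10].) Put
$$
q(\xi)=\xi^\top P\xi-\operatorname{tr}[P\Sigma_V],\qquad M_3=\mathbb E[V_1q(V_1)],\qquad m_4=\mathbb E[q(V_1)^2],
$$
and define
$$
\gamma^2=4\operatorname{tr}[P\Sigma_VP(\Sigma_K-\Sigma_V)]+4b^\top\Sigma_Vb+4M_3^\top b+m_4. \tag{3.1}
$$

For the series form of this constant, extend the noise to an i.i.d. sequence indexed by $\mathbb Z$ and let $Y_t=\sum_{j\ge0}A_K^jV_{t-j}$. This series converges absolutely in $L^4$, and $\{Y_t\}$ is stationary. Take an orthonormal eigendecomposition
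$$
M=P-A_K^\top PA_K=\sum_{j=1}^n\lambda_jv_jv_j^\top,
$$
and set $f(y)=y^\top My+2b^\top(I-A_K)y$.

**Theorem 3.2.** *Under Assumption 3.1, the following hold as $t\to\infty$.*

*(i) We have $\mathbb ES_t^2=t\gamma^2+O(1)$. Thus $\gamma_C^2$ exists, is finite and non-negative, and equals $\gamma^2$. Moreover,*
$$
\gamma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(f(Y_0),f(Y_k)\big). \tag{3.2}
$$
*If $b=0$, as happens when $\ell=0$, this reads*
$$
\gamma^2=\sum_{i,j=1}^n\lambda_i\lambda_j\gamma_{ij},\qquad
\gamma_{ij}=\sum_{k\in\mathbb Z}\operatorname{Cov}\big((v_i^\top Y_0)^2,(v_j^\top Y_k)^2\big). \tag{3.3}
$$
*All these series converge absolutely.*

*(ii) We have $S_t/\sqrt t\xrightarrow{d}C_\infty\sim\mathcal N(0,\gamma^2)$. If $\gamma^2=0$, then $S_t/\sqrt t\to0$ almost surely.*

*(iii) Almost surely, $S_t/t\to0$ and $N_t/t\to\gamma^2$. In particular, $\gamma_N^2=\gamma_C^2$.*

*Remark 3.3.* The hypotheses of [10, Theorem 3.3] imply Assumption 3.1. They also require a noise density, $\Sigma_W\succ0$, and controllability of $(A_K,H)$. The conclusions printed there differ from ours in two constants.

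- The formula for $\gamma_C^2$ is $\sum_j\lambda_j^2\gamma_{jj}$. It omits the terms $i\ne j$ of (3.3) and the linear part of $f$. It is valid, for instance, when $\ell=0$ and $M$ has rank at most one.
- The formula for $\gamma_N^2$ is (3.1) with $P\bar x_K$ in place of $b$. It is valid when $K^\top R^c\ell=0$.

Section 4 shows that both formulas can fail under the hypotheses of [10].

Section 3.1 computes the increments $C_t$. Section 3.2 introduces the reset system and bounds its error, and Section 3.3 records its limits. The proofs follow in Section 3.4.

### 3.1. Setting up the Analysis

The centered state $Z_t=X_t-\bar x_K$ obeys $Z_t=A_KZ_{t-1}+V_t$. Define
$$
c(z,\xi)=2(PA_Kz+b)^\top\xi+q(\xi),\qquad h(z)=\mathbb E[c(z,V_1)^2].
$$
The following lemma is a direct computation, given in Appendix A.

**Lemma 3.4.** *Under Assumption 3.1, the $C_t$ are square integrable, and*
$$
C_t=c(Z_{t-1},V_t),\qquad \mathbb E[C_t^2\mid\mathcal F_{t-1}]=h(Z_{t-1}), \tag{3.4}
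$$
$$
\mathbb EC_t^2=\gamma^2+O(\rho^t),\qquad \mathbb ES_t^2=\mathbb EN_t=t\gamma^2+O(1). \tag{3.5}
$$

### 3.2. Periodic Resetting of Linear Systems

Fix an integer $L\ge1$. Drive a second copy of the centered system by the same noise, but erase its state every $L$ steps:
$$
\tilde Z_t=\begin{cases}0,&t\in\{0,L,2L,\dots\},\\ A_K\tilde Z_{t-1}+V_t,&\text{otherwise.}\end{cases}
$$
In analogy with (3.4), define
$$
\tilde C_t=c(\tilde Z_{t-1},V_t),\qquad \tilde S_t=\sum_{s=1}^t\tilde C_s,\qquad \tilde N_t=\sum_{s=1}^th(\tilde Z_{s-1}).
$$
The error caused by resetting involves the constants
$$
a=2\|PA_K\|,\qquad \sigma=\sqrt{\operatorname{tr}\Sigma_V},\qquad \kappa=\sum_{j\ge0}\|A_K^j\|,\qquad \varepsilon_L=a\sigma\kappa\sqrt{\frac{\operatorname{tr}\Sigma_K}{L}}.
$$

**Proposition 3.5.** *Under Assumption 3.1, each of*
$$
\frac{\|S_t-\tilde S_t\|_{L^2}}{\sqrt t},\qquad \frac{|S_t-\tilde S_t|}{t},\qquad \Big|\sqrt{N_t/t}-\sqrt{\tilde N_t/t}\Big|
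$$
*has upper limit at most $\varepsilon_L$ as $t\to\infty$, the last two almost surely.*

### 3.3. The LLN and CLT for the Reset System

The reset system has independent blocks, so the tools of Section 2.2 apply to it.

**Proposition 3.6.** *Under Assumption 3.1, let $\gamma_L=(\mathbb E\tilde S_L^2/L)^{1/2}$. For fixed $L$, as $t\to\infty$,*
$$
\tilde S_t/\sqrt t\xrightarrow{d}\mathcal N(0,\gamma_L^2),\qquad \tilde S_t/t\xrightarrow{a.s.}0,\qquad \tilde N_t/t\xrightarrow{a.s.}\gamma_L^2. \tag{3.6}
$$
*Moreover, $\gamma_L^2\to\gamma^2$ as $L\to\infty$.*

### 3.4. Proofs of Propositions 3.5 and 3.6, and of Theorem 3.2

*Proof of Proposition 3.5.* For $k\ge1$, the state erased at time $kL$ is
$$
D_{kL}=\sum_{j=0}^{L-1}A_K^jV_{kL-j}.
$$
These vectors are i.i.d., and $\mathbb E\|D_L\|^2\le\operatorname{tr}\Sigma_K$. Put $D_0=Z_0$, and $D_s=0$ when $L$ does not divide $s$. The error $\delta_s=Z_s-\tilde Z_s$ satisfies $\delta_0=D_0$ and $\delta_s=A_K\delta_{s-1}+D_s$. By the Cauchy–Schwarz inequality,
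$$
\|\delta_s\|^2=\Big\|\sum_{j=0}^sA_K^{s-j}D_j\Big\|^2\le\kappa\sum_{j=0}^s\|A_K^{s-j}\|\,\|D_j\|^2 .
$$
Summing over $s$ gives the $\ell^2$ gain inequality
$$
\Delta_t:=\frac1t\sum_{s=0}^{t-1}\|\delta_s\|^2\le\frac{\kappa^2}{t}\Big(\|Z_0\|^2+\sum_{1\le k\le t/L}\|D_{kL}\|^2\Big). \tag{3.7}
$$
Taking expectations in (3.7), and separately applying the LLN to its right side, yields
$$
\limsup_t\mathbb E\Delta_t\le\frac{\kappa^2\operatorname{tr}\Sigma_K}{L},\qquad
\limsup_t\Delta_t\le\frac{\kappa^2\operatorname{tr}\Sigma_K}{L}\quad\text{a.s.} \tag{3.8}
$$

We now use $|c(z,\xi)-c(z',\xi)|\le a\|z-z'\|\,\|\xi\|$ three times. First, the variables $C_s-\tilde C_s=2(PA_K\delta_{s-1})^\top V_s$ are orthogonal, because $V_s$ is centered and independent of $\mathcal F_{s-1}$. Hence
$$
\|S_t-\tilde S_t\|_{L^2}/\sqrt t\le a\sigma\sqrt{\mathbb E\Delta_t}. \tag{3.9}
$$
Second, Cauchy–Schwarz gives
$$
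|S_t-\tilde S_t|/t\le a\sqrt{\Delta_t}\,\Big(\frac1t\sum_{s=1}^t\|V_s\|^2\Big)^{1/2}, \tag{3.10}
$$
and the last factor tends to $\sigma$ almost surely by the LLN. Third, the triangle inequality in $L^2$ gives $|\sqrt{h(z)}-\sqrt{h(z')}|\le a\sigma\|z-z'\|$. The triangle inequality in $\mathbb R^t$ then gives
$$
\Big|\sqrt{N_t/t}-\sqrt{\tilde N_t/t}\Big|\le a\sigma\sqrt{\Delta_t}. \tag{3.11}
$$
Substituting (3.8) into (3.9)–(3.11) proves the proposition. ∎

*Proof of Proposition 3.6.* Let $I_k=\{(k-1)L+1,\dots,kL\}$. The block $(\tilde Z_{s-1},V_s)_{s\in I_k}$ is a function of $(V_s)_{s\in I_k}$, and the function does not depend on $k$. The blocks are therefore i.i.d. The first block coincides with that of the original system started from $Z_0=0$. Lemma 3.4 for this initial state gives
$$
\mathbb E\tilde S_L=0,\qquad L\gamma_L^2=\mathbb E\tilde S_L^2=\mathbb E\tilde N_L=L\gamma^2+O(1).
$$
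In particular, $\gamma_L^2\to\gamma^2$.

The CLT and LLN for the block sums give (3.6) along $t=kL$. An unfinished block $I_k$ contributes at most $T_k=\sum_{s\in I_k}\big(|\tilde C_s|+h(\tilde Z_{s-1})\big)$ in absolute value to either sum. The $T_k$ are i.i.d. and integrable, so $T_k/k\to0$ almost surely and $T_k/\sqrt k\to0$ in probability. Thus (3.6) holds along all $t$. ∎

*Proof of Theorem 3.2.* **The limits.** The first assertion of (i) is (3.5). Fix $\theta\in\mathbb R$ and recall that $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$. For every $L$, Propositions 3.5 and 3.6 give
$$
\limsup_t\big|\mathbb Ee^{\mathrm i\theta S_t/\sqrt t}-e^{-\theta^2\gamma_L^2/2}\big|\le|\theta|\varepsilon_L,
$$
and, almost surely,
$$
\limsup_t|S_t/t|\le\varepsilon_L,\qquad \limsup_t\big|\sqrt{N_t/t}-\gamma_L\big|\le\varepsilon_L .
$$
Let $L\to\infty$ through the integers, so that $\varepsilon_L\to0$ and $\gamma_L^2\to\gamma^2$. This proves (iii) and, by the continuity theorem, the convergence in distribution in (ii).

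If $\gamma^2=0$, then (3.5) gives $\mathbb E|C_t|=O(\rho^{t/2})$. Hence $\sum_t|C_t|<\infty$ almost surely, and so $S_t/\sqrt t\to0$ almost surely.

**The series.** Let $p_1,p_2$ be polynomials of degree at most two, and let $k\ge0$. The vector $Y_k-A_K^kY_0$ is centered and independent of $Y_0$. Therefore $\mathbb E[p_2(Y_k)\mid Y_0]$ equals $p_2(A_K^kY_0)$ plus a constant. Since $Y_0\in L^4$, Cauchy–Schwarz yields
$$
\operatorname{Cov}\big(p_1(Y_0),p_2(Y_k)\big)=\operatorname{Cov}\big(p_1(Y_0),\,p_2(A_K^kY_0)-p_2(0)\big)=O(\rho^k).
$$
Negative lags follow by exchanging $p_1$ and $p_2$. All the series in (i) thus converge absolutely.

Start the system from $Z_0=Y_0$, as Assumption 3.1 permits, so that $Z_t=Y_t$. With $G(z)=z^\top Pz+2b^\top z$, we have
$$
f(z)=G(z)-G(A_Kz),\qquad c(z,\xi)=G(A_Kz+\xi)-G(A_Kz)-\operatorname{tr}[P\Sigma_V].
$$
Summing the increments in (3.4) gives
$$
S_t=\sum_{s=0}^{t-1}f(Y_s)-t\operatorname{tr}[P\Sigma_V]+G(Y_t)-G(Y_0). \tag{3.12}
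$$
The last two terms are bounded in $L^2$, so (3.5) implies
$$
\gamma^2=\lim_t\frac1t\operatorname{Var}\sum_{s=0}^{t-1}f(Y_s)
=\lim_t\sum_{|k|<t}\Big(1-\frac{|k|}t\Big)\operatorname{Cov}\big(f(Y_0),f(Y_k)\big).
$$
Dominated convergence gives (3.2). If $b=0$, then $f(y)=\sum_j\lambda_j(v_j^\top y)^2$, and (3.3) follows by bilinearity. ∎

## 4. Necessity of the Corrected Formulas

Both examples have standard Gaussian noise, $H=I$, and $X_0=0$. They satisfy every hypothesis of [10, Theorem 3.3].

**Example 1 (cross terms).** Take $n=m=d=2$, $B=I$, $K=0$, $\ell=0$, $R^c=0$, and
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad Q^c=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$
For $t\ge2$, we have $C_t=2W_{t-1,2}W_{t,1}+W_{t,1}^2-1$. These increments are orthogonal with variance $4+2$, so $\gamma_C^2=6$.

Here $M=\operatorname{diag}(1,-1)$ and $Y_t=(W_{t,1}+W_{t-1,2},\,W_{t,2})^\top$. Each coordinate of $Y_t$, taken alone, is an i.i.d. Gaussian sequence, with variance $2$ and $1$ respectively. Thus $\gamma_{11}=8$ and $\gamma_{22}=2$, and the formula of [10] gives $10$. The omitted terms are $\gamma_{12}=\gamma_{21}=2$, and (3.3) gives the correct value $8+2-4=6$.

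The discrepancy arises at the end of the proof of [10, Theorem 3.10]. There, orthogonality of the $v_j$ is taken to imply that the corresponding Gaussian limits are uncorrelated.

**Example 2 (input offset).** Take the scalars $A=-1$, $B=K=\ell=1$, $Q^c=0$, and $R^c=1$. For $t\ge1$,
$$
X_t=1+W_t,\qquad U_t=2+W_t,\qquad C_t=4W_t+W_t^2-1 .
$$
Each $C_t$ is independent of $\mathcal F_{t-1}$ and has variance $18$, so $\gamma_C^2=\gamma_N^2=18$. This agrees with (3.1), where $b=2$. The formulas of [10] give $2$ for $\gamma_C^2$ and $6$ for $\gamma_N^2$. The second discrepancy comes from writing $g(x,Kx+\ell)$ as $x^\top Px$, which loses the linear term $2\ell^\top R^cKx$.

## 5. Conclusions and Future Directions

For quadratic risk functionals, the ergodic-risk criteria exist under stability and moment conditions alone, and the single constant (3.1) determines all three. The duality theory and algorithm of [10] assume $R^c=0$ and $\ell=0$, where the printed formula for $\gamma_N^2$ is correct, so the corrections above do not affect them. Since $\gamma_C^2=\gamma_N^2$, constraining $\gamma_C^2$ directly, which [10] proposes as future work, is the same problem as constraining $\gamma_N^2$. A natural next step is to apply resetting to nonlinear closed loops that satisfy an incremental gain bound such as (3.7).

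## Appendix A. Proof of Lemma 3.4

Expanding $g$ around $(\bar x_K,K\bar x_K+\ell)$ shows that $g(X_t,U_t)$ equals $Z_t^\top PZ_t+2b^\top Z_t$ plus a constant. Substituting $Z_t=A_KZ_{t-1}+V_t$ expresses it as $c(Z_{t-1},V_t)$ plus an $\mathcal F_{t-1}$-measurable term. The variables $V_t$ and $q(V_t)$ are centered, square integrable, and independent of $\mathcal F_{t-1}$, and $Z_{t-1}\in L^2$. Hence $c(Z_{t-1},V_t)$ is square integrable with conditional mean zero, and (3.4) follows.

Squaring $c$ gives
$$
h(z)=4(PA_Kz+b)^\top\Sigma_V(PA_Kz+b)+4M_3^\top(PA_Kz+b)+m_4 .
$$
Thus $\mathbb Eh(Z)$ is an affine function of the pair $(\mathbb EZ,\mathbb E[ZZ^\top])$. Its value at $(0,\Sigma_K)$ is (3.1), because $A_K\Sigma_KA_K^\top=\Sigma_K-\Sigma_V$. The recursion for $Z_t$ gives
$$
\mathbb EZ_t=A_K^t\,\mathbb EZ_0,\qquad
\mathbb E[Z_tZ_t^\top]-\Sigma_K=A_K^t\big(\mathbb E[Z_0Z_0^\top]-\Sigma_K\big)(A_K^t)^\top .
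$$
Therefore $\mathbb EC_t^2=\mathbb Eh(Z_{t-1})=\gamma^2+O(\rho^t)$.

For $r<s$, we have $\mathbb E[C_rC_s]=\mathbb E\big[C_r\,\mathbb E[C_s\mid\mathcal F_{s-1}]\big]=0$, the usual orthogonality of martingale differences [4]. Consequently,
$$
\mathbb ES_t^2=\sum_{s=1}^t\mathbb EC_s^2=\mathbb EN_t=t\gamma^2+O(1),
$$
which proves (3.5). ∎
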